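\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Rrep{R_{\mathrm{rep}}}
\def\tm{\tilde m}

\begin{document}
\title{Replication versus Coding in Large Distributed Caches:\\
Arbitrary Popularity below Full Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server with $n$ equal-sized contents supports $m$ caches that hold $k$ contents each. A batch of i.i.d.\ requests is matched to the caches, at most one per cache, and one broadcast from the server supplies whatever is missing. Moharir and Karamchandani studied whether uncoded replication is order-optimal in this system under Zipf popularity. They left open the case in which the caches are just large enough to hold the catalog between them.

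We prove that, for fixed $k$ and at most $\rho m$ requests with $\rho<1$ fixed, replication is optimal among all coded policies up to a constant factor and an additive constant, for every popularity distribution and every catalog size. To this accuracy, the optimal rate is the value of a multiple-choice knapsack problem. The same holds with $m$ requests and $n=cm$ under Zipf popularity with any exponent $\beta$, which covers the open case. For $k=c$ and $3/2<\beta<2$ we also find the leading constant of the optimal rate and show that coding does not improve it. For $k=c$ and $1<\beta<3/2$ we find the order of the optimal rate, which is larger than previously stated.
\end{abstract}

\section{Introduction}

A cluster of caches placed near the users of a video service reduces the traffic on the link to the central server. If each user is tied to one cache before making a request, coding across contents can reduce this traffic by an unbounded factor \cite{MN}. Moharir and Karamchandani \cite{MK} considered a cluster in which requests are assigned to caches after they are revealed. They argued that this freedom makes coding unnecessary.

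Their main result concerns $m$ caches of size $k$, a batch of $m$ requests, and $n=cm$ contents with Zipf popularity of exponent $\beta>1$. It states that a replication policy derived from a fractional knapsack problem is optimal among all policies, up to multiplicative and additive constants, when $k\ne\lceil c\rceil$. The case $k=\lceil c\rceil$ is posed as an open question \cite[Remark 7]{MK}. The obstacle is the converse. Their knapsack bound covers only uncoded policies. Their bound for coded policies merges all caches into one, so it vanishes once $mk\ge n$.

This paper gives a converse for coded policies that accounts for the one-request limit of each cache, together with a replication policy that meets it. Neither depends on the shape of the popularity distribution.

\subsection{Contributions}
Let $d_i$ be the number of requests for Content $i$ in a batch. Our results are expressed through
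\begin{equation}\label{eq:L}
L=\min\Big\{\sum_{i=1}^n\PP(d_i>x_i)\ :\ x_i\in\mathbb Z_{\ge0},\ \sum_{i=1}^n x_i\le mk\Big\}.
\end{equation}
This is the least expected number of contents with more requests than copies.
\begin{enumerate}
\item[(i)] \emph{Converse with Coding:} For any popularity distribution and any batch size, every policy has expected rate at least $(L-4)/(1600(k+1)^2)$ (Theorem~\ref{thm:converse}). Storage and delivery may both use arbitrary, even nonlinear, codes.
\item[(ii)] \emph{A Replication Policy:} With at most $\rho m$ requests, $\rho<1$, replication of whole contents achieves rate $O(L+1)$, with a constant depending only on $k$ and $\rho$ (Theorem~\ref{thm:policy}). Replication is therefore within a constant factor and an additive constant of the best coded policy with the same memory, whatever the popularities. With $m$ requests and $n=cm$, this remains true for every Zipf exponent and every fixed $k$, including $k=\lceil c\rceil$ (Corollary~\ref{cor:main}).
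\item[(iii)] \emph{Exact Asymptotics:} For Zipf popularity with $m$ requests, we reduce the factor to $1+o(1)$ when $k<c$ and $1<\beta<2$, and when $k=c$ and $3/2<\beta<2$. For $k=c$ and $1<\beta\le3/2$ we determine the order of the optimal rate (Corollary~\ref{cor:zipf}). This corrects a rate stated in \cite{MK}; see Remark~\ref{rem:correction}.
\end{enumerate}

\section{Setting}
We use the system of \cite{MK}, with coded policies formalized as in \cite{HKMD}. No relation between $n$ and $m$ is assumed unless stated.

\subsection{Storage Model}
The contents $W_1,\dots,W_n$ are independent uniform strings of $b$ bits. Entropies and rates are measured in units of $b$ bits. Cache $j$ holds a function $Z_j$ of the contents with $H(Z_j)\le k$, where $k\ge1$ is an integer. We write $W_{<i}=(W_1,\dots,W_{i-1})$ and $W_S=(W_i)_{i\in S}$.

\subsection{Request Model}
A batch has $\tm$ independent requests, which are also independent of the contents. Each is for Content $i$ with probability $p_i$, where $p_1\ge\dots\ge p_n>0$. We identify the batch with its vector of counts $d=(d_1,\dots,d_n)$ and put
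\[
\lambda_i=\tm p_i,\qquad f_i(s)=\PP(d_i=s),\qquad F_i(s)=\PP(d_i>s).
\]
Zipf popularity with exponent $\beta\ge0$ means $p_i\propto i^{-\beta}$.

\subsection{Service Model}
For each $d$, a policy specifies a matching of some of the requests to distinct caches, and a message $X_d$ that is a function of the contents. A request matched to cache $j$ must be decodable from $(Z_j,X_d)$. An unmatched request must be decodable from $X_d$ alone. The decoders know $d$.

In a \emph{replication policy}, each cache holds at most $k$ whole contents and $X_d$ is a list of whole contents.

\subsection{Goal}
The rate of a policy is $R=\EE[H(X_d)]$. Throughout, entropies are taken over the contents with the batches fixed, and $\EE$ averages over the batches. Let $R^*$ be the infimum of $R$ over all $b$ and all policies. Let $\Rrep\ge R^*$ be the minimum over replication policies. We want to determine and compare these two rates.

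\section{Preliminaries}
Problem \eqref{eq:L} is a multiple-choice knapsack problem \cite{SZ}: one option is chosen for each item, subject to a common capacity. We use the standard rounding of its linear relaxation.

\begin{lemma}\label{lem:round}
Suppose each item has finitely many options, with costs in $[0,1]$ and nonnegative weights, and has an option of weight zero. If a random choice of options has expected total weight at most $M$ and expected total cost at most $K$, then some fixed choice has weight at most $M$ and cost at most $K+1$.
\end{lemma}
\begin{IEEEproof}
The option probabilities form a linear program with one equality per item and one capacity constraint. An optimal vertex randomizes at most one item. Give that item its option of weight zero.
\end{IEEEproof}

We also use four known facts.
\begin{enumerate}
\item[(B1)] If $Y$ is binomial or hypergeometric with mean at most $y$, then $\EE u^Y\le e^{(u-1)y}$ for $u\ge1$ \cite{Hoeffding}. Hence $\PP(Y\ge s)\le(ey/s)^s$ for $s>0$, and $\PP(Y\ge(1+\delta)y)\le e^{-\delta^2y/3}$ for $0<\delta\le1$.
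\item[(B2)] $\PP(d_i\ge j)\ge1/2$ for integers $j\le\lambda_i$ \cite{KB}.
\item[(B3)] If $p_i\le1/4$ and $j$ is an integer in $[\lambda_i,\tm]$, then $\PP(d_i\ge j)$ is at least the probability that a standard normal variable exceeds $(j-\lambda_i)/\sqrt{\lambda_i(1-p_i)}$ \cite{Slud}.
\item[(B4)] Nondecreasing functions of disjoint sets of the counts $d_i$ have nonpositive covariance \cite{DR}.
\end{enumerate}
Finally, $f_i(s)\le 2(s+1)f_i(s+1)/\lambda_i$ for $0\le s\le\tm/2$, by the formula for consecutive binomial probabilities. Thus $F_i(s-1)\le(1+2(s+1)/\lambda_i)F_i(s)$ in this range. Iterating, for integers $1\le x\le\tm/2$,
\begin{equation}\label{eq:ratio}
F_i(x-s)\le(1+4x/\lambda_i)^s\,F_i(x),\qquad 0\le s\le x+1,
\end{equation}
where $F_i(-1)=1$.

\section{Main Results and Discussion}
The results of this section are proved in Section~\ref{sec:proofs}. Two lemmas on binomial tails are proved in the Appendix.

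\subsection{Converse with Coding}
\begin{theorem}\label{thm:converse}
For all $n,m,\tm,k$ and every popularity distribution,
\[
R^*\ \ge\ \frac{L-4}{1600\,(k+1)^2}.
\]
\end{theorem}

A coded cache has no well-defined list of stored contents, so the proof has to produce one. We run the policy on a sequence of independent batches, and follow each content until the accumulated messages reveal a fixed fraction of it. A cache can serve at most $k$ different contents before they are revealed. A policy with a small rate reveals most contents only after many batches, and by then each of them has had an unusually large number of simultaneous requests.

The next bound is weaker when the memory is large, but it loses no constant factor.

\begin{theorem}\label{thm:sharp}
For all $n,m,\tm,k$, every popularity distribution, every integer $0\le\ell\le n$ and every $\mu\in[0,1]$,
\[
R^*\ \ge\ \sum_{i\le\ell}\EE\min\{1,\mu d_i\}+\sum_{i>\ell}\min\{F_i(0),\mu\}-\mu mk .
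\]
\end{theorem}

\subsection{A Replication Policy}\label{sec:policy}
Problem \eqref{eq:L} ignores the fact that different contents compete for the same cache. The policy below limits the cost of this competition to a constant factor. Its input is a number $\rho\in(0,1)$ and integers $x_i\ge0$ with
\begin{equation}\label{eq:input}
\sum_i x_i\le mk,\qquad \sum_{i:\,x_i>0}\lambda_i\le\rho m .
\end{equation}
If $k=1$, it gives Content $i$ its own $x_i$ caches and broadcasts it when $d_i>x_i$. For $k\ge2$, set
\[
\delta=\frac{1-\rho}4,\qquad A=(5ek^2)^{1+1/\delta},\qquad C_1=\frac{5A^3}{\delta^4},\qquad z=10A .
\]
Let $N$ be the least integer with
\begin{equation}\label{eq:N}
N\ge kz^k,\qquad \Big(\frac{3e}{\delta N}\Big)^{\delta}\le(5A)^{-2A},
\end{equation}
and let $t=\lceil2C_1kN/\delta\rceil$. These constants depend only on $k$ and $\rho$.

\smallskip\noindent\textbf{Storage, Part 1: a reserve.}
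Adjust the $x_i$ by Lemma~\ref{lem:reserve} below, keeping the same notation. Call Content $i$ \emph{stored} if now $x_i>0$. After the adjustment, each stored content has $\pi_i:=\lambda_i/x_i\le1$, and
\begin{equation}\label{eq:reserve}
\sum_i x_i+t\Pi\le mk,\qquad\text{where }\ \Pi=\sum_{i\text{ stored}}\pi_i .
\end{equation}
A stored content is \emph{quiet} if $\pi_i\le1/A$ and \emph{busy} otherwise. Put
\[
B=\lfloor2C_1\Pi\rfloor,\qquad G=NB+\sum_{i\text{ busy}}x_i .
\]

\noindent\textbf{Storage, Part 2: grids for quiet contents.}
Sort the quiet contents by nonincreasing $x_i$ and cut the list into groups of $q=k^2(k-1)$. Discard the first two groups and any incomplete group. Each remaining group will be \emph{open} or \emph{closed}. An open group is arranged in $k$ grids with $k$ rows and $k-1$ columns. A closed group is arranged in $k-1$ grids with $k$ rows and $k$ columns.

Let $x$ be the largest $x_i$ in the group, and let $r=\lfloor\delta x\rfloor$. Each column of a grid gets $r$ caches of its own, which hold the contents of that column. Each row gets $x-r$ caches of its own, which hold the contents of that row. Every content of the group thus has $x$ copies, and every row cache of an open grid has one free slot.

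Declare groups open, one at a time, until the grids have at least $G$ free slots or all groups are open. The other groups are closed.

\smallskip\noindent\textbf{Storage, Part 3: layers for busy contents.}
A cache outside the grids has $k$ free slots. For $1\le l\le k$, \emph{layer} $l$ consists of the $l$-th free slot of every cache that has one. Let $m_l$ be its size.

Of the $x_i$ copies of a busy content, $\min\{x_i,\lfloor(1+2\delta)\lambda_i\rfloor\}$ are \emph{primary} and the rest are \emph{secondary}. Assign all primary copies to layer 1 and keep room there for $NB$ more. Assign the secondary copies to layers in any way that fits in the remaining room. If Content $i$ now has $x_{i,l}$ copies in layer $l$, let
\[
y_i=B\sum_{l:\,m_l>0}\frac{x_{i,l}}{m_l},\qquad g_i=\lfloor z^ky_i\rfloor,
\]
and give it $g_i$ additional primary copies in layer 1. Finally, map the copies of each layer to its slots by a uniformly random injection, independently for different layers.

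\smallskip\noindent\textbf{Matching.}
A content that is broadcast uses no caches. The steps are as follows.
\begin{enumerate}
\item Broadcast each requested content that is not stored or was discarded.
\item Consider a grid with parameters $x,r$ whose contents have $D$ requests in total. If $D\le r$, serve them from column caches. If $r<D\le x+r$ and no content has more than $x$ requests, match them within the grid. Otherwise broadcast all contents of the grid.
\item A busy content \emph{surges} if $d_i>(1+\delta)\lambda_i$. A \emph{claim} is either a copy used in a row cache in Step 2, or a secondary copy of a surging content. While more than $B$ claims remain, broadcast the lowest-indexed content that has one and delete its claims.
\item A copy of a busy content is \emph{blocked} if another copy in its cache is a remaining claim. A busy content that has not been broadcast may use its unblocked primary copies and, if it surges, its unblocked secondary copies. If these number fewer than $d_i$, broadcast it.
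\end{enumerate}

\begin{theorem}\label{thm:policy}
For every integer $k\ge1$ and every $\rho\in(0,1)$ there is a constant $C=C(k,\rho)$ with the following property. For all $n,m,\tm$, every popularity distribution and every input $(x_i)$ satisfying \eqref{eq:input}, the policy above is well defined and gives
\[
\Rrep\ \le\ \sum_{i:\,x_i=0}F_i(0)+C\Big(1+\sum_{i:\,x_i>0}F_i(x_i)\Big).
\]
\end{theorem}

\subsection{Comparison of Replication and Coding}
Theorems~\ref{thm:converse} and~\ref{thm:policy} combine to give our main result.

\begin{corollary}\label{cor:main}
Fix an integer $k\ge1$.
\begin{enumerate}
\item[(a)] Let $\rho\in(0,1)$, and let $h\ge0$ be the least integer with $\sum_{i>h}\lambda_i\le\rho m$. For all $n,m,\tm$ and every popularity distribution,
\[
R^*\le\Rrep\le C'(R^*+1)+h,
\]
where $C'$ depends only on $k$ and $\rho$. If $\tm\le\rho m$, then $h=0$, and $R^*+1$, $\Rrep+1$ and $L+1$ agree up to factors depending only on $k$ and $\rho$.
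\item[(b)] Let $\tm=m$ and $n=cm$, with Zipf popularity of any exponent $\beta\ge0$. Then $R^*+1$, $\Rrep+1$ and $L+1$ agree up to factors depending only on $k$, $c$ and $\beta$.
\end{enumerate}
\end{corollary}

Part (b) with $k=\lceil c\rceil$ answers the question of \cite[Remark 7]{MK} at the accuracy used there: coding gains at most a constant factor and an additive constant. For $k\le c$ we can say more. Below, $\zeta$ is the Riemann zeta function and $\sim$ means that the ratio tends to one.

\begin{corollary}\label{cor:zipf}
Let $\tm=m\to\infty$ and $n=cm$, with $k$ and $c$ fixed and Zipf popularity of fixed exponent $\beta$.
\begin{enumerate}
\item[(a)] If $k<c$ and $1<\beta<2$, then
$\displaystyle R^*\sim\Rrep\sim\frac{k^{1-\beta}-c^{1-\beta}}{(\beta-1)\zeta(\beta)}\,m^{2-\beta}$.
\item[(b)] If $k=c$ and $3/2<\beta<2$, then
$\displaystyle R^*\sim\Rrep\sim\frac{\beta}{(\beta-1)\,c\,\zeta(\beta)^{2/\beta}}\,m^{(2-\beta)/\beta}$.
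\item[(c)] If $k=c$ and $1<\beta\le3/2$, then $R^*$ and $\Rrep$ are both
$\Theta\big(m^{(1+3\beta-2\beta^2)/(2\beta)}\big)$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:correction}
Table II of \cite{MK} states the rate $O(m^{(2-\beta)/\beta})$ at $k=c$ for all $1<\beta<2$. For $\beta<3/2$, the exponent in (c) exceeds this one by $(3-2\beta)(\beta-1)/(2\beta)$, so no policy attains the stated rate. The difference comes from contents with a single copy. Such a content must be broadcast if it is requested twice, which for small $\lambda_i$ has probability of order $\lambda_i^2$. The proof of \cite[Lemma 3]{MK} treats this event as superpolynomially rare.

The same effect gives $L=\Omega(m^{3-2\beta})$ whenever $k<2c$, since at least $n-mk/2$ contents then have at most one copy. So the bounded rate stated in \cite[Corollary 2]{MK} for $k>\lceil c\rceil$ can also fail, for example when $c=2$, $k=3$ and $\beta<3/2$. Corollary~\ref{cor:main} shows that the qualitative conclusion of \cite{MK} is nevertheless correct. Our proofs use no result of that paper.
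\end{remark}

\begin{remark}
Theorem~\ref{thm:policy} does not extend to $\rho=1$. Take $\tm=m$, $k=10$ and uniform popularity with $\lambda=m/n\sim(\ln m)/20$. By (B1), $\PP(d_i\ge10\lambda)\le e^{-14\lambda}$, so $L\le m^{0.3+o(1)}$. Under replication, each cache holds no requested content with probability at least $(1-10/n)^m=m^{-1/2+o(1)}$. Every such cache leaves one request to the server. With probability $1-O(m^{-2})$ all $d_i$ are $O(\ln m)$, and therefore $\Rrep\ge m^{1/2-o(1)}$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:converse}}
Fix a policy of rate $R$. Let $d^1,d^2,\dots$ be independent batches, and write $X_t=X_{d^t}$ and $X^T=(X_1,\dots,X_T)$. A finite collection of batches, with messages $Y$, \emph{exposes} Content $i$ if
\[
H(W_i\mid Y,W_P)\le\frac k{k+1}\qquad\text{for some set }P\not\ni i\text{ with }|P|\le k .
\]
Exposure does not depend on the order of the batches, and it persists when batches are added. Let $\tau_i\in\{1,2,\dots,\infty\}$ be the first $T$ for which $d^1,\dots,d^T$ expose Content $i$, and let
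\[
\theta_i=\sup_{T\ge1}\frac{\PP(\tau_i\le T)}T .
\]
The first two lemmas express the memory and the rate in terms of these times.

\begin{lemma}\label{lem:memory}
For every sequence of batches, $\sum_i\max_{t<\tau_i}d_i^t\le mk$, where an empty maximum is zero.
\end{lemma}
\begin{IEEEproof}
Say that cache $j$ \emph{carries} Content $i$ if a request for $i$ is matched to $j$ at some time $t<\tau_i$. At such a time $W_i$ is not a function of $X_t$, so all $d_i^t$ requests are matched. Hence at least $\max_{t<\tau_i}d_i^t$ caches carry Content $i$. It remains to show that each cache carries at most $k$ contents.

Suppose cache $j$ carries distinct contents $i_1,\dots,i_{k+1}$, through matches at times $t_1<\dots<t_{k+1}$. Expand the mutual information between $Z_j$ and the sequence $X^{t_1},W_{i_1},X^{t_2},W_{i_2},\dots$ by the chain rule, and drop the terms for the messages. Since $W_{i_l}$ is a function of $(Z_j,X_{t_l})$, this gives
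\[
H(Z_j)\ge\sum_{l=1}^{k+1}H\big(W_{i_l}\mid X^{t_l},W_{i_1},\dots,W_{i_{l-1}}\big).
\]
Each term exceeds $k/(k+1)$ because $t_l<\tau_{i_l}$. This contradicts $H(Z_j)\le k$.
\end{IEEEproof}

\begin{lemma}\label{lem:rate}
$\sum_i\theta_i\le e(k+1)^2R$.
\end{lemma}
\begin{IEEEproof}
Fix positive integers $T_1,\dots,T_n$ and a set $S$ of contents. List the contents outside $S$ as $i_1,i_2,\dots$ in nondecreasing order of $T_i$. Put $U_l=(W_S,W_{i_1},\dots,W_{i_l})$ and
\[
\phi_l(T)=\frac1T\,\EE H(X^T\mid U_l).
\]
The batches are i.i.d.\ and conditioning reduces entropy, so $\EE H(X_t\mid X^{t-1},U_l)$ is nonincreasing in $t$. Its running average $\phi_l(T)$ is therefore nonincreasing in $T$. In particular $\phi_l(T_{i_{l+1}})\le\phi_l(T_{i_l})$, and so
\begin{equation}\label{eq:telescope}
\sum_l\frac{\EE I(W_{i_l};X^{T_{i_l}}\mid U_{l-1})}{T_{i_l}}
=\sum_l\big(\phi_{l-1}(T_{i_l})-\phi_l(T_{i_l})\big)\le\phi_0(1)\le R .
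\end{equation}

Now put each content in $S$ with probability $k/(k+1)$, independently of everything else. Condition on batches for which $\tau_i\le T_i$, and fix a set $P$ that witnesses the exposure. The event $\{i\notin S,\ P\subseteq S\}$ has probability at least
\[
\frac1{k+1}\Big(\frac k{k+1}\Big)^k\ge\frac1{e(k+1)} .
\]
On this event $i=i_l$ for some $l$, and independence of the contents gives
\[
I(W_i;X^{T_i}\mid U_{l-1})\ge1-H(W_i\mid X^{T_i},W_P)\ge\frac1{k+1}.
\]
Averaging \eqref{eq:telescope} over $S$ yields $\sum_i\PP(\tau_i\le T_i)/T_i\le e(k+1)^2R$. Take the supremum over each $T_i$.
\end{IEEEproof}

The time $\tau_i$ may be correlated with the requests for Content $i$. The next lemma controls this dependence.

\begin{lemma}\label{lem:race}
$\displaystyle\EE\max_{t<\tau_i}d_i^t\ge\sum_{s=0}^{\tm-1}\Big(1-\frac{8\theta_i}{F_i(s)}\Big)^+$.
\end{lemma}
\begin{IEEEproof}
Fix $s$ and put $v=F_i(s)>0$. Call a batch \emph{high} if $d_i>s$ and \emph{low} otherwise. Let $\nu$ be the time of the first high batch. The maximum exceeds $s$ exactly when $\nu<\tau_i$, so it suffices to prove $\PP(\tau_i\le\nu)\le8\theta_i/v$. If $v=1$, then $\nu=1$ and this is immediate. Assume $v<1$.

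Let $\alpha_t$ be the probability that $t-1$ low batches and one high batch, drawn independently from their conditional laws, expose Content $i$. Then $\PP(\tau_i\le\nu\mid\nu=t)=\alpha_t$. The waiting time until at least $t-1$ low batches and at least one high batch have appeared has mean at most
\[
w_t=\frac1v+\frac{t-1}{1-v}.
\]
By Markov's inequality, it is at most $T=\lfloor2w_t\rfloor$ with probability at least $1/2$. Given any pattern of low and high batches for which this happens, the first $T$ batches expose Content $i$ with probability at least $\alpha_t$. Thus $\alpha_t/2\le\PP(\tau_i\le T)\le2w_t\theta_i$. Since $\EE[\nu-1]=(1-v)/v$,
\[
\PP(\tau_i\le\nu)=\EE\alpha_\nu\le4\theta_i\,\EE w_\nu=8\theta_i/v .
\]
\end{IEEEproof}

The last lemma turns this sum into a number of copies. It is proved in the Appendix.

\begin{lemma}\label{lem:copies}
If $p_i\le1/4$ and $\eta>0$, there is a random integer $\xi\in[0,\tm]$ with
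\[
\EE\xi\le\sum_{s=0}^{\tm-1}\Big(1-\frac{\eta}{F_i(s)}\Big)^+
\qquad\text{and}\qquad \EE F_i(\xi)\le71\eta .
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
At most three contents have $p_i>1/4$; give them $\xi_i=0$. For the others, take $\xi_i$ from Lemma~\ref{lem:copies} with $\eta=8\theta_i+\epsilon$, where $\epsilon>0$. Lemmas~\ref{lem:memory} and~\ref{lem:race} give $\sum_i\EE\xi_i\le mk$. By Lemmas~\ref{lem:round} and~\ref{lem:rate},
\[
L\le4+71\sum_i(8\theta_i+\epsilon)\le4+568e(k+1)^2R+71n\epsilon .
\]
Let $\epsilon\to0$ and use $568e<1600$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{IEEEproof}
Fix a policy and a batch $d$. Write $X=X_d$, $Z=(Z_1,\dots,Z_m)$ and $U=(W_1,\dots,W_\ell)$, and define
\[
u_i=H(W_i\mid W_{<i},X)\ \ (i\le\ell),\qquad
v_i=H(W_i\mid W_{<i},Z)\ \ (i>\ell),\qquad \Delta=I(X;Z\mid U).
\]
The $u_i$ and $v_i$ lie in $[0,1]$, and the $v_i$ do not depend on $d$. Every requested content is a function of $(X,Z)$, so
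\begin{equation}\label{eq:HX}
H(X)=I(X;U)+\Delta+H(X\mid U,Z)\ge\sum_{i\le\ell}(1-u_i)+\Delta+\sum_{i>\ell}v_i\mathbf 1\{d_i>0\}.
\end{equation}
For each cache,
\[
k\ge H(Z_j\mid X)=\sum_{i\le\ell}I(Z_j;W_i\mid W_{<i},X)+H(Z_j\mid U,X).
\]
If $u_i>0$, then all requests for Content $i$ are matched, and the $i$-th term equals $u_i$ for each of the $d_i$ caches involved. Also,
\[
\sum_jH(Z_j\mid U,X)\ge H(Z\mid U,X)=H(Z\mid U)-\Delta=\sum_{i>\ell}(1-v_i)-\Delta .
\]
Summing over the caches therefore gives
\begin{equation}\label{eq:HZ}
mk\ge\sum_{i\le\ell}d_iu_i+\sum_{i>\ell}(1-v_i)-\Delta .
\end{equation}
Add $\mu$ times \eqref{eq:HZ} to \eqref{eq:HX}, drop $(1-\mu)\Delta\ge0$, and average over $d$. The theorem follows from $1-u_i+\mu d_iu_i\ge\min\{1,\mu d_i\}$ and $F_i(0)v_i+\mu(1-v_i)\ge\min\{F_i(0),\mu\}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:policy}}
Part 1 of the policy uses the following lemma, which is proved in the Appendix.

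\begin{lemma}\label{lem:reserve}
For each integer $t\ge1$ there is a constant $K_t$ with the following property. Given positive integers $(x_i)_{i\in S}$, there are integers $x_i'\in\{0\}\cup[\lambda_i,\tm/2]$ such that
\[
\sum_{i\in S:\,x_i'>0}\Big(x_i'+\frac{t\lambda_i}{x_i'}\Big)\le\sum_{i\in S}x_i,
\qquad \sum_{i\in S}F_i(x_i')\le K_t\Big(1+\sum_{i\in S}F_i(x_i)\Big).
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:policy}]
The case $k=1$ is immediate, so let $k\ge2$. Implied constants depend only on $k$ and $\rho$. Contents with input $x_i=0$ contribute the first sum in the theorem. Apply Lemma~\ref{lem:reserve} to the others, and from now on write $x_i$ for the adjusted values. By that lemma, it suffices to show that the stored contents contribute $O(1+\sum_{i\text{ stored}}F_i(x_i))$ to the rate.

For a stored content, \eqref{eq:ratio} and $\pi_i\le1$ give
\begin{equation}\label{eq:pi}
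F_i(x_i-s)\le(5/\pi_i)^sF_i(x_i)\quad(0\le s\le x_i+1),\qquad F_i(x_i)\ge(\pi_i/5)^{x_i+1}.
\end{equation}
By \eqref{eq:reserve} and the choice of $t$,
\begin{equation}\label{eq:NB}
NB\le\delta t\Pi/k\le\min\{t\Pi,\delta m\},\qquad\text{and so}\qquad G+\sum_{i\text{ quiet}}x_i\le mk .
\end{equation}

\emph{The copies fit.} Let $M$ be the number of copies in the grids, $J$ the number of free slots in the grids, and $\bar x$ the largest parameter $x$ of a retained group (zero if there is none). A retained group uses $qx$ copies, which is at most the sum of the $x_i$ in the preceding group. The sum in the first group is at least $q\bar x$. Two groups were discarded, so
\[
M+q\bar x\le\sum_{i\text{ quiet}}x_i .
\]
Opening a group adds $k^2(x-r)\le q\bar x$ free slots, so $J\le G+q\bar x$. By \eqref{eq:NB}, the grids occupy $(M+J)/k\le m$ caches, and the layers have $mk-M\ge G$ slots in total.

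Layer 1 must have room for the initial primary copies and $NB$ more. This is clear if $J\ge G$. Otherwise every group is open, and only column caches lack a free slot. They form a fraction
\[
\frac{(k-1)r}{(k-1)r+k(x-r)}\le\frac rx\le\delta
\]
of the caches of each grid. Then $m_1\ge(1-\delta)m\ge(1+2\delta)\rho m+\delta m$, which suffices by \eqref{eq:input} and \eqref{eq:NB}. In both cases $m_1\ge NB$. Finally, $\sum_iy_i\le kB$, so $\sum_ig_i\le kz^kB\le NB$ and the additional copies fit.

We now bound the cost of each matching step.

\emph{Step 1.} At most $3q$ stored contents were discarded.

\emph{Step 2.} In a grid, each content is held by $x$ caches. Two different contents differ in their row or their column, so together they are held by at least $x+\min\{r,x-r\}=x+r$ caches. Hall's theorem therefore provides the matching required in Step 2.

Let $\pi=\pi_{i^*}\le1/A$ be the largest $\pi_i$ in the grid. The total $D$ is binomial with mean at most $k^2\pi x$, and $ek^2\pi\le(5ek^2)^{-1/\delta}$. By (B1),
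\[
\PP(D>x+r)\le(ek^2\pi)^{x+r+1}\le(\pi/5)^{x+1}(5ek^2)^{x+1-r/\delta}\le A(\pi/5)^{x+1}\le A\,F_{i^*}(x_{i^*}).
\]
Here we used $x-r/\delta<1/\delta$, $x\ge x_{i^*}$ and \eqref{eq:pi}. Also $\PP(d_i>x)\le F_i(x_i)$, and a grid has at most $k^2$ contents. The expected cost of Step 2 is thus at most $k^2(1+A)\sum_{i\text{ quiet}}F_i(x_i)$.

\emph{Step 3.} A grid makes at most $D\mathbf 1\{D>r\}$ claims. An integer $s>r$ exceeds $\delta x$, and $ek^2\pi/\delta\le1/2$. Hence, by (B1),
\[
\EE\big[D^2\mathbf 1\{D>r\}\big]\le\sum_{s\ge1}s^2\Big(\frac{ek^2\pi}\delta\Big)^s\le\frac{12ek^2\pi}\delta\le C_1\pi .
\]
A busy content makes at most $x_i\mathbf 1\{d_i>(1+\delta)\lambda_i\}$ claims. The second moment of this variable is at most
\[
A^2\lambda_i^2e^{-\delta^2\lambda_i/3}\le5A^2/\delta^4\le C_1\pi_i .
\]
Let $V$ be the sum of all these upper bounds. They are nonnegative, integer-valued, nondecreasing functions of disjoint sets of counts. So $\EE V\le C_1\Pi$, and $\operatorname{Var}V\le C_1\Pi$ by (B4). Each broadcast in Step 3 deletes at least one claim. We may assume $\Pi>0$. Using $(u-a)^+\le u^2/(4a)$ for $a>0$, the expected cost is at most
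\[
\EE(V-B)^+\le1+\EE(V-\EE V-C_1\Pi)^+\le\tfrac54 .
\]

\emph{Step 4.} No cache is used twice. Indeed, a quiet request served in a row cache blocks any busy copy there. If two busy copies share a cache, one of them lies outside layer 1 and is secondary. If that copy may be used, it is a remaining claim and blocks the other.

Fix the batch. This determines which copies are remaining claims, independently of the random injections. Let $Y_{i,l}$ be the number of blocked copies of a busy Content $i$ in layer $l$, and let $Y_i=\sum_lY_{i,l}$. Given the injections of the other layers, the blocked positions in layer $l$ form a fixed set of at most $B$ slots. So $Y_{i,l}$ is conditionally hypergeometric, with mean at most $B/m_l$ times the number of copies of Content $i$ in that layer. As $m_1\ge NB$, these bounds on the means sum to at most $y_i+g_i/N$. H\"older's inequality, (B1) and \eqref{eq:N} give
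\begin{equation}\label{eq:mgf}
\EE[z^{Y_i}\mid d]\le\prod_{l=1}^k\EE[z^{kY_{i,l}}\mid d]^{1/k}\le e^{z^k(y_i+g_i/N)}\le e^{2g_i+1}\le e\,z^{g_i}.
\end{equation}
There are two ways in which Content $i$ can be broadcast in Step 4.

First, suppose it surges or has no secondary copies. All its unblocked copies may then be used, so a broadcast requires $Y_i\ge g_i+x_i-d_i+1$. If $d_i=x_i-s$ with $s\ge0$, this has conditional probability at most $ez^{-s-1}$ by \eqref{eq:mgf}. By \eqref{eq:pi}, $f_i(x_i-s)\le F_i(x_i-s-1)\le(5A)^{s+1}F_i(x_i)$. The probability of a broadcast of this kind is therefore at most
\[
F_i(x_i)+e\sum_{s\ge0}(5A/z)^{s+1}F_i(x_i)=(1+e)F_i(x_i).
\]

Second, suppose it has secondary copies and does not surge. It has $\lfloor(1+2\delta)\lambda_i\rfloor+g_i$ primary copies, and a broadcast requires $Y_{i,1}>w:=\delta\lambda_i+g_i$. The conditional mean of $Y_{i,1}$ is at most $3w/(\delta N)$. By (B1), \eqref{eq:N} and \eqref{eq:pi}, the probability is at most
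\[
\Big(\frac{3e}{\delta N}\Big)^{\delta\lambda_i}\le(5A)^{-2A\lambda_i}\le(\pi_i/5)^{x_i+1}\le F_i(x_i),
\]
because $\pi_i>1/A$ and $x_i+1\le2A\lambda_i$.

The four steps together have the required cost on average over the injections. Some fixed choice of the injections does at least as well.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:main}}
\begin{IEEEproof}
(a) Take a minimizer of \eqref{eq:L} and reset $x_1,\dots,x_h$ to zero. Theorem~\ref{thm:policy} gives $\Rrep\le O(L+1)+h$, and Theorem~\ref{thm:converse} gives $L=O(R^*+1)$.

(b) It suffices to choose $\rho$ so that $h=O(L+1)$ as $m\to\infty$. If $\beta>1$, then $p_1\ge1/\zeta(\beta)$, so $\rho=1-1/\zeta(\beta)$ gives $h\le1$.

If $\beta\le1$, take $\rho=1/2$ and $s=\lceil2k/c\rceil$. Every feasible point of \eqref{eq:L} has $x_i\le s$ for at least half of the contents. By \eqref{eq:ratio},
\[
L\ge\frac n2F_n(s)\ge\frac n2(1+4s/\lambda_n)^{-s-1}.
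\]
For $\beta<1$ we have $\lambda_n=\Theta(1)$, so $h\le n=O(L)$. For $\beta=1$ we have $\lambda_n=\Theta(1/\ln m)$ and $h=O(\sqrt m)$, so again $h=O(L)$.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:zipf}}
\begin{IEEEproof}
Here $\lambda_i=\lambda_1i^{-\beta}$ with $\lambda_1\sim m/\zeta(\beta)$. Let $a=(\lambda_1\lambda_n)^{1/\beta}$, and let $n_2$ be the number of contents with $\lambda_i>\lambda_n^{1/2}$. Then $\lambda_n\lambda_i=(a/i)^\beta$, $\lambda_n=\Theta(m^{1-\beta})$, and
\[
a\sim\frac{m^{(2-\beta)/\beta}}{c\,\zeta(\beta)^{2/\beta}},\qquad
n_2=\Theta\big(m^{(1+\beta)/(2\beta)}\big)=o(m),\qquad
n_2\lambda_n=\Theta\big(m^{(1+3\beta-2\beta^2)/(2\beta)}\big).
\]
Thus $n_2\lambda_n=o(a)$ if $\beta>3/2$, and $a=O(n_2\lambda_n)$ if $\beta\le3/2$. Both quantities are $o(m^{2-\beta})$.

\emph{Upper bounds.} Fix $\epsilon>0$ and give no copies to the contents $i\le a$. For $i>a$ with $\lambda_i>\lambda_n^{1/4}$, take $x_i=\lceil(1+\epsilon)\lambda_i+C_\epsilon\ln m\rceil$. By (B1), a large enough constant $C_\epsilon$ ensures $F_i(x_i)\le1/m$. There are $o(n_2/\ln m)$ such contents. Give three copies to each remaining content $i\le n_2$. Since $\sum_{i>a}\lambda_i\sim a/((\beta-1)\lambda_n)$, the number $M$ of copies used so far satisfies
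\[
M\le(1+\epsilon+o(1))\frac a{(\beta-1)\lambda_n}+O(n_2)=o(m).
\]
Give one copy to each content with $n_2<i\le mk-M$, and none to the rest.

Condition \eqref{eq:input} holds with $\rho=1/2$ for large $m$. The union bound $F_i(x)\le\lambda_i^{x+1}$ gives
\[
\sum_{i:\,x_i>0}F_i(x_i)\le c+n_2\lambda_n+\sum_{i>n_2}\lambda_i^2=O(1+n_2\lambda_n).
\]
By Theorem~\ref{thm:policy},
\[
\Rrep\le a+\sum_{i>mk-M}\lambda_i+O(1+n_2\lambda_n).
\]
If $k<c$, the sum is asymptotic to the expression in (a) and dominates the other terms. If $k=c$, the sum is $(1+o(1))M\lambda_n$. This gives the upper bound in (c) and, on letting $\epsilon\to0$, the one in (b).

\emph{Lower bounds.} For (a), apply Theorem~\ref{thm:sharp} with $\ell=0$ and $\mu=F_{mk}(0)$. It gives $R^*\ge\sum_{i>mk}F_i(0)\sim\sum_{i>mk}\lambda_i$.

For (b), fix $K>1$ and apply Theorem~\ref{thm:sharp} with $\ell=\lfloor Ka\rfloor$ and $\mu=F_n(0)\sim\lambda_n$. Since $\lambda_\ell\to\infty$, Chebyshev's inequality shows that $d_i/\lambda_i\to1$ in probability, uniformly over $i\le\ell$. Using $mk=n$,
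\[
R^*\ge\sum_{i\le\ell}\big(\EE\min\{1,\mu d_i\}-\mu\big)
\sim\sum_{i\le\ell}\min\{1,(a/i)^\beta\}\sim a\Big(1+\frac{1-K^{1-\beta}}{\beta-1}\Big).
\]
Now let $K\to\infty$.

For (c), let $\mu=F_n(0)/2$. Checking the cases $x=0$, $x=1$ and $x\ge2$ shows that
\[
F_i(x)+\mu x\ge\mu+\min\{\mu,F_i(1)\}.
\]
Sum this over $i$ at a minimizer of \eqref{eq:L} and use $\sum_ix_i\le n$. The result is $L\ge\sum_i\min\{\mu,F_i(1)\}$. Each of the first $n_2$ terms is $\Omega(\lambda_n)$, so Theorem~\ref{thm:converse} gives $R^*=\Omega(n_2\lambda_n)$.
\end{IEEEproof}

\section{Related Work}
The model, the knapsack viewpoint and the idea of leaving the most popular contents uncached are due to \cite{MK}. That paper fixes a weight for each content and decides whether to store it, whereas \eqref{eq:L} optimizes the number of copies. Reddy, Moharir and Karamchandani extended the model to pooled service \cite{RMK1} and to unequal caches \cite{RMK2}. The optimality results of \cite{RMK1} concern Zipf popularity and uncoded policies, and coded policies are named there as a direction for further study.

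Hachem, Karamchandani, Moharir and Diggavi \cite{HKMD} allow coding and match users within clusters. They prove approximate optimality for $\beta<1$ when a cluster holds less than a certain fraction of the catalog, and for memories large enough to make the rate vanish. Replication with unicast service from the server is studied in \cite{LLM,TM}. Coded caching with fixed matching was introduced in \cite{MN} and is treated for arbitrary popularity in \cite{ZLW}.

Several of our steps build on known techniques. Theorem~\ref{thm:sharp} with $\ell=0$ is the pooled cut-set bound of Lim, Wang and Gastpar \cite[Theorem 2]{LWG} in Lagrangian form, so the converse in Corollary~\ref{cor:zipf}(a) also follows from their work. The terms with $i\le\ell$, which charge for replicas, are what part (b) needs. The telescoping in \eqref{eq:telescope} is related to the use of subset entropy inequalities to combine popularity levels in \cite{HKD}. Chain-rule expansions along successively decoded files appear in converses such as \cite{YMA}. The rounding of groups in our policy is the linear grouping of \cite{FL}, and the tail estimate in the proof of Lemma~\ref{lem:copies} is a variant of Bahadur's \cite{Bahadur}.

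\section{Conclusions}
For caches of fixed size and a load bounded away from one, a single knapsack problem determines the optimal rate for every popularity distribution, up to multiplicative and additive constants. Replication attains this rate. For Zipf popularity and $n=cm$, the same holds at full load.

Three questions remain. Our constants grow with $k$, and those of the policy are very large; we do not know whether the gain from coding is bounded uniformly in $k$. We do not know whether the term $h$ in Corollary~\ref{cor:main}(a) can be removed for arbitrary popularity at full load. The leading constant in Corollary~\ref{cor:zipf}(c) is also undetermined.

\appendix
We drop the content index when only one content is involved.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:copies}]
We first show that, for $1\le x\le\tm$,
\begin{equation}\label{eq:harmonic}
\sum_{s=0}^{x-1}\frac1{F(s)}\le7x+\frac4{f(x)} .
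\end{equation}
Put $\sigma^2=\lambda(1-p)$ and let $1\le j\le\tm$. If $j\le\lambda+\sigma$, then $F(j-1)\ge1/7$ by (B2) and (B3).

Suppose $j>\lambda+\sigma$. The identity $(l+1)(1-p)f(l+1)=(\tm-l)pf(l)$ implies, by telescoping, that $\sum_{l\ge u}(l-\lambda)f(l)=u(1-p)f(u)$ for every integer $u\ge0$. Summing this over $u>j$,
\[
\sum_{l\ge j}(l-j)(l-\lambda)f(l)=\sum_{u>j}u(1-p)f(u)=\sum_{l\ge j}(\tm-l)pf(l)\le\sigma^2F(j-1).
\]
Since $l-\lambda\ge j-\lambda>\sigma$ in the first sum, it follows that $\sum_{l\ge j}(l-j)f(l)\le(j-\lambda)F(j-1)$. Therefore
\[
j(1-p)f(j)=\sum_{l\ge j}(l-\lambda)f(l)\le2(j-\lambda)F(j-1).
\]
We also have $j-\lambda\ge1/2\ge2p$. For $\lambda\le1/2$ this holds because $j\ge1$, and for $\lambda>1/2$ because $\sigma>1/2$. Hence
\[
\frac1{f(j)}-\frac1{f(j-1)}=\frac{j-\lambda-p}{j(1-p)f(j)}\ge\frac1{4F(j-1)} .
\]
Summing over $\lambda+\sigma<j\le x$ and adding the earlier terms proves \eqref{eq:harmonic}.

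Now let $x$ be the least nonnegative integer with $F(x)\le16\eta$. If $x=0$, take $\xi=0$. Otherwise $\eta<1/16$. Put $y=8\eta/f(x)$. By \eqref{eq:harmonic}, the sum in the lemma is at least $(1-7\eta)x-y/2$. It is also nonnegative, so it is at least $(1-7\eta)(x-y)^+$.

We construct $\xi'$ with $\EE\xi'\le(x-y)^+$ and $\EE F(\xi')\le64\eta$. If $y\le1$, let $\xi'=x-1$ with probability $y$ and $\xi'=x$ otherwise. Then $\EE F(\xi')=F(x)+yf(x)\le24\eta$.

If $y>1$, then $F(x)=F(x-1)-f(x)>8\eta$, so $F(x-1)/F(x)\le1+1/y$. The ratios $f(s+1)/f(s)$ decrease in $s$. Hence $F(s)/f(s)$ decreases and $F(s-1)/F(s)$ increases. The choice $\xi'=(x-\lceil y\rceil)^+$ thus gives
\[
F(\xi')\le16\eta(1+1/y)^{y+1}\le64\eta .
\]
Finally, using an independent coin, let $\xi=0$ with probability $7\eta$ and $\xi=\xi'$ otherwise.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:reserve}]
First replace each $x_i$ by $\min\{x_i,\lfloor\tm/2\rfloor\}$. Markov's inequality gives $F_i(\lfloor\tm/2\rfloor)\le2p_i$, so the total cost rises by at most 2.

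The allowed options for a content are $0$, with weight $w(0)=0$, and the integers $y\in[\lambda,\tm/2]$, with weight $w(y)=y+t\lambda/y$. By Lemma~\ref{lem:round}, it suffices to find, for each $1\le x\le\tm/2$, a random allowed option $\xi$ with $\EE w(\xi)\le x$ and $\EE F(\xi)=O(F(x))$. The implied constant may depend on $t$. Put $\pi=\lambda/x$.

Suppose $\pi\le1/(4t)$. Then $x$ and $x-1$ are both allowed, and $w(x-1)\le x-1+2t\pi\le x-1/2$. Let $\xi=x-1$ with probability $2t\pi$ and $\xi=x$ otherwise. Then
\[
\EE w(\xi)\le(1-2t\pi)(x+t\pi)+2t\pi(x-\tfrac12)\le x,
\]
and \eqref{eq:ratio} gives $\EE F(\xi)\le\big(1+2t\pi(1+4/\pi)\big)F(x)\le(1+10t)F(x)$.

Suppose $\pi>1/(4t)$, and let $y=(x-t)^+$. By \eqref{eq:ratio},
\[
F(y)\le F(y-1)\le(1+16t)^{t+1}F(x).
\]
If $y\ge\lambda$, take $\xi=y$, which has weight at most $y+t=x$. If $y<\lambda$, take $\xi=0$. In that case (B2) gives $F(y-1)\ge1/2$, so $F(0)\le1\le2(1+16t)^{t+1}F(x)$.
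\end{IEEEproof}

\end{document}
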